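# How Good Can the Best Window Be? An 11/4 Power Law for Data Pruning across Broad Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Window-based data pruning ranks a training set once and then, for each budget, trains on the best contiguous part of the ranking. We determine how far a better score can improve this approach in the Gaussian least-squares classification model that motivates Best Window Selection (BWS). The ranking may depend on all $n$ samples and on the true classifier, but it must serve every budget between two fixed fractions of $n$. In dimension $\sqrt n\ln^2 n\le d\le cn$, the optimal worst-budget test error is $(d/n)^{11/4}$, up to powers of $\ln(n/d)$. In the same regime, windows of the margin score have exponent $1/2$, and top-$m$ selection with the best possible score has exponent $1$. The lower bound follows from a Kakeya-type incidence estimate. The matching construction uses tangents to a parabola and is not claimed to be efficient. The power law ends near $n=d^2$: for $d\le\sqrt n/\ln^2 n$, the logarithm of the inverse optimal error is $\sqrt n/d$, up to a factor $O(\ln n)$.

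## 1. Introduction

Score-based data pruning is attractive because its expensive step is performed once. After the samples have been ranked, the same ranking supplies a subset for every budget. The usual rule keeps the top $m$ samples. Choi, Ki and Chung (2024) observed that this rule does not work well across a broad range of budgets. They proposed Best Window Selection (BWS), which keeps $m$ consecutive samples and chooses the starting point separately for each $m$.

In their experiments, BWS nearly matches an oracle that knows the best starting point. Substantial further gains must therefore come from a better ranking or from a richer family of subsets. This raises a question about windows themselves: *if the score were chosen optimally, how accurate could the windows of one ranking be over the entire range of budgets?*

We answer this question in the model of Choi et al. Let $\alpha=n/d$ be the number of samples per dimension. Table 1 summarizes the results.

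**Table 1.** Test error of the least-squares classifier for large fixed $\alpha$ and sufficiently large $d$, up to powers of $\ln\alpha$. The first four rows give the worst error over all budgets between two fixed fractions of $n$.

| Ranking | Selected subset | Test error |
|---|---|---|
| Margin score | best window | $\alpha^{-1/2}$ |
| Best possible | top $m$ | $\alpha^{-1}$ |
| **Best possible** | **best window** | $\boldsymbol{\alpha^{-11/4}}$ |
| Best possible | best union of $k$ windows | at least $\alpha^{-3k-1/2}$ |
| None (one budget) | best subset | at most $\exp(-c\sqrt\alpha)$ |

Our key contribution is the third row. Its lower bound applies to every score and every method of choosing the starting point. Its upper bound shows that a movable starting point gives a polynomial gain that no score can reproduce with top-$m$ selection. We also show that this power law gives way to exponential decay in $\sqrt n/d$, up to logarithmic factors, near $n=d^2$.

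## 2. Related Works

**Score-based selection.** Sorscher et al. (2022) use the replica method to analyze margin-based pruning for the max-margin perceptron, including the optimal margin window. Choi et al. (2024) analyze least squares with the margin score at very small and very large budgets. Kolossov et al. (2023) and Dohmatob et al. (2025) derive high-dimensional asymptotics for selection guided by a surrogate model. Ayed and Hayou (2023) prove limitations of pruning rules that threshold a score. These works concern scores evaluated one sample at a time. We optimize over all permutations of the realized dataset.

**Optimization-based selection.** Ma et al. (2018) and Barak-Pelleg and Berend (2026) show that a selector who knows the target can greatly improve an estimator by choosing a subset. Hanneke et al. (2025) study the best subset for empirical risk minimizers, and Inane et al. (2026) study whether good subsets can be identified from data. In these works, subsets for different budgets need not come from a common ranking.

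**Ordering and balancing vectors.** The Steinitz problem asks for an ordering of vectors with small prefix sums (Banaszczyk, 2012; OpenAI, 2026). Our top-$m$ upper bound is of this familiar type and is included for comparison. Exponentially accurate balancing of Gaussian vectors is studied by Turner et al. (2020) and Becchetti et al. (2022). We prove the variant we need by adding constraints one at a time, in the spirit of Talagrand (1999). We also borrow two classical ideas: covering many lengths with few marks (Leech, 1956), and the $L^2$ argument for planar Kakeya sets (Córdoba, 1977). We know of no earlier rate for the best ranking under window selection.

## 3. Motivation

### 3.1 One ranking for the entire range

Let $d\ge2$, let $\mathbf x_1,\dots,\mathbf x_n$ be independent $\mathcal N(0,\mathbf I_d/d)$ vectors, and let $y_i=\operatorname{sign}((\mathbf x_i)_1)$. A subset $S$ trains the classifier

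$$\mathbf w_S=\arg\min_{\mathbf w}\sum_{i\in S}(y_i-\mathbf w^\top\mathbf x_i)^2 .$$

Its test error is $\operatorname{err}(S)=\angle(\mathbf w_S,\mathbf e_1)/\pi$. This is the model of Choi et al., except that we do not require label balance. Requiring it could only increase the optimal errors.

Fix $0<\rho_0<\rho_1<1$, for example 1% and 90%. The set of *budgets* $\mathcal M$ consists of all integers in $[\rho_0n,\rho_1n]$. A *ranking* is a permutation of the samples, and a *window* is a set of consecutive samples in it. Define

$$\mathcal E_{\rm win}=\min_{\text{rankings}}\ \max_{m\in\mathcal M}\ \min_{\text{windows }W,\ |W|=m}\operatorname{err}(W).$$

The outer minimum is taken after the data are drawn. Define $\mathcal E_{\rm top}$ in the same way with $W$ restricted to the first $m$ samples. Define $\mathcal E_k$ by allowing unions of at most $k$ windows.

Throughout, $\alpha=n/d$ and $\Lambda=\ln\alpha$. The letters $c,C$ denote positive constants that depend only on $\rho_0,\rho_1$, and on $k$ where it appears. **All statements assume that $\alpha\ge C$.**

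### 3.2 Theoretical baselines

**Proposition 1.** *Suppose $d\ge\ln^2n$. Each of the following holds with probability at least $0.99$.*

1. *Under the score $1/|(\mathbf x_i)_1|$, every window with size in $\mathcal M$ has error between $c\alpha^{-1/2}$ and $C\alpha^{-1/2}$.*
2. $c\alpha^{-1}\Lambda^{-1/2}\le\mathcal E_{\rm top}\le C\alpha^{-1}\Lambda^{5/2}$.
3. *For any one prescribed $m\in\mathcal M$, some subset of size $m$ has error at most $\exp(-c\sqrt\alpha)$.*

Thus the margin score leaves much room for improvement, and top-$m$ selection can use little of it. We next determine how much a window can use.

## 4. Window Subsets of the Best Ranking

### 4.1 How small can the error be? The exponent 11/4

**Theorem 1.** *Suppose $d\ge\sqrt n\ln^2n$. With probability at least $0.99$,*

$$c\,\alpha^{-11/4}\Lambda^{-7}\ \le\ \mathcal E_{\rm win}\ \le\ C\,\alpha^{-11/4}\Lambda^{9/2}.$$

*On the same event, for every ranking, there are at least $0.99|\mathcal M|$ budgets at which every window has error at least $c\alpha^{-11/4}\Lambda^{-7}$.*

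The proof is in Appendices A.2 and A.3. We describe the idea here, ignoring logarithms.

Write $\sqrt d\,y_i\mathbf x_i=(a_i,\mathbf z_i)$, and call $a_i>0$ the *margin*. The error of $S$ is comparable to

$$\frac1n\Big\|\sum_{i\in S}(a_i-t_S)\mathbf z_i\Big\|,\qquad t_S=\frac{\sum_{i\in S}a_i^2}{\sum_{i\in S}a_i}.$$

A ranking has enough freedom to make this sum negligible on about $\alpha$ blocks. Most budgets also require part of a block. This extra part does little harm if its margins are close to $t_S$.

Now plot the cumulative sum of $a_i^2$ against the cumulative sum of $a_i$. The curve has local slope $a_i$, and $t_W$ is the slope of the chord joining the ends of a window $W$. A useful window is therefore a chord that is nearly tangent at one end.

Few samples have any given margin, so these tangents must point in different directions. A Kakeya-type estimate then limits the number of useful pairs of block boundaries to $\alpha^{3/2}$, and tangents to a parabola attain this number. Each pair must serve $D=n\alpha^{-3/2}$ budgets, using extra samples whose margins have spread $D/n$. The resulting error is $(D/n)\sqrt{Dd}/n=\alpha^{-11/4}$.

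### 4.2 The power law ends near $n=d^2$

When $\sqrt n$ blocks can be balanced, differences of block boundaries can cover every budget. Partial blocks are then unnecessary.

**Theorem 2.** *Suppose $2\le d\le\sqrt n/\ln^2n$. With probability at least $0.99$,*

$$\exp\Big(-C\,\frac{\sqrt n\,\ln n}{d}\Big)\ \le\ \mathcal E_{\rm win}\ \le\ \exp\Big(-c\,\frac{\sqrt n}{d\ln n}\Big).$$

For example, at $d=n^{1/3}$ the best window ranking has error $\exp(-n^{1/6+o(1)})$. The best top-$m$ ranking has error $n^{-2/3+o(1)}$.

### 4.3 Different types of window subsets

Choi et al. also test unions of two windows. In high dimension, no fixed number of windows escapes a power law.

**Theorem 3.** *Fix $k\ge1$ and suppose $(\alpha\Lambda)^{2k}\le n/\ln^2n$. With probability at least $0.99$,*

$$\mathcal E_k\ge c\,\alpha^{-3k-1/2}\Lambda^{-3k}.$$

## 5. Conclusion and Discussion

For Gaussian least-squares classification with $d\ge\sqrt n\ln^2n$, a better score can raise the error exponent of window selection from $1/2$ to $11/4$, and no further.

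Our constructions show what is attainable in principle. Like the margin score, they use the true direction, and their balancing step may take exponential time. The lower bounds concern the full range of integer budgets and do not constrain a short prescribed list of budgets. The exact exponent for $k\ge2$ windows remains open, as does the exponent when a ridge penalty is tuned separately for each budget.

## A. Proof of Theoretical Analysis

### A.1 Notation and lemmas

Put $\boldsymbol\xi_i=(a_i,\mathbf z_i)$. The margins are half-normal. The matrix $\mathbf Z\in\mathbb R^{(d-1)\times n}$ with columns $\mathbf z_i$ is standard Gaussian and independent of $a=(a_i)$. With products taken entrywise, set

$$u_S=(a-t_S)\mathbf 1_S\in\mathbb R^n,\qquad K=\lceil\alpha\Lambda\rceil .$$

Once a ranking is fixed, we index samples by position. We write a window as $(s,p]$ and call $s$ and $p$ its left and right *cuts*.

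We use four lemmas. The first two reduce the test error to $\|\mathbf Zu_S\|$. The third limits the cancellation that a ranking can produce, and the fourth produces cancellation.

**Lemma A.1 (Regularity).** *With probability at least $0.999$, the following hold.*

*(a) For every nonempty $U$ and every $u$ supported on $U$,*

$$\sum_{i\in U}a_i^2\le C|U|\ln\frac{3n}{|U|},\qquad \|\mathbf Zu\|^2\le C\Big(d+|U|\ln\frac{3n}{|U|}\Big)\|u\|^2 .$$

*(b) If $|S|\ge\rho_0n$, then $\sum_Sa_i\ge cn$ and $\sum_S\boldsymbol\xi_i\boldsymbol\xi_i^\top\succeq cn\mathbf I$.*

*(c) Every real interval of length $x$ contains at most $C(nx+\ln n)$ margins. If it lies in $[0,3]$ and $nx\ge C\ln n$, it contains at least $cnx$ margins.*

*Proof.* For fixed $U$, each of the events $\|a_U\|>\sqrt{|U|}+x$ and $\|\mathbf Z_U\|>\sqrt d+\sqrt{|U|}+x$ has probability at most $\exp(-x^2/2)$. A union bound gives (a).

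Slabs have VC dimension $O(d)$. By uniform convergence, for every unit vector $\mathbf w$, at most $\rho_0n/2$ samples satisfy $|\mathbf w^\top\boldsymbol\xi_i|\le c$. This gives (b).

For (c), apply Chernoff bounds to a grid of mesh $C\ln n/n$ on $[0,\ln n]$. This range contains all margins with high probability. ∎

We work on this event from now on. If $|U|\ge C\ln n$, part (c) shows that half the margins in $U$ are at distance at least $c|U|/n$ from any given $t$. Hence

$$\sum_{i\in U}(a_i-t)^2\ge\frac{c|U|^3}{n^2},\qquad \sum_{i\in U}a_i\ge\frac{c|U|^2}{n}.\tag{1}$$

**Lemma A.2 (Error formula).** *If $|S|\ge\rho_0n$, then $c\le t_S\le C$ and*

$$c\|\mathbf Zu_S\|/n\le\operatorname{err}(S)\le C\|\mathbf Zu_S\|/n .$$

*Proof.* The bounds on $t_S$ follow from Lemma A.1. Write $\mathbf w=\mathbf w_S/\sqrt d=(\beta,\mathbf v)$ and $\mathbf w^\circ=\mathbf e_1/t_S$. The normal equations give

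$$\Big(\sum_S\boldsymbol\xi_i\boldsymbol\xi_i^\top\Big)(\mathbf w-\mathbf w^\circ)=\sum_S(1-a_i/t_S)\boldsymbol\xi_i=(0,-\mathbf Zu_S/t_S).$$

The matrix has eigenvalues in $[cn,Cn]$, so $\|\mathbf w-\mathbf w^\circ\|\asymp\|\mathbf Zu_S\|/n\le C$. The first row gives $|\beta-1/t_S|\le C\|\mathbf v\|$, so $\|\mathbf v\|\asymp\|\mathbf w-\mathbf w^\circ\|$. Finally,

$$\|\mathbf v\|/\|\mathbf w\|\le\angle(\mathbf w,\mathbf e_1)\le\pi\|\mathbf w-\mathbf w^\circ\|/\|\mathbf w^\circ\|.\qquad∎$$

Let $v_1,\dots,v_J$ be independent of $\mathbf Z$, and let $\Delta_j$ be at most the distance from $v_j$ to the span of its predecessors. Given the earlier images, $\mathbf Zv_j$ is Gaussian with covariance at least $\Delta_j^2\mathbf I$. Multiplying its maximal density by the volume of a ball gives

$$\Pr\big[\|\mathbf Zv_j\|<\varepsilon\sqrt{d-1}\,\Delta_j\text{ for all }j\big]\le(2\varepsilon)^{J(d-1)}.\tag{2}$$

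Fix $k\ge2$. Call a vector *simple* for a ranking if it is a sum of at most $k$ terms $(\lambda+\lambda'a)\mathbf 1_I$, where $I$ is a window and $|\lambda|,|\lambda'|\le n$. The windows $I$ are its *pieces*.

For a sequence of simple vectors, let $\Delta_j$ be the distance from $v_j$ to the span of all $\mathbf 1_I$ and $a\mathbf 1_I$ with $I$ a piece of an earlier vector. In particular, $\Delta_j$ is at least the norm of $v_j$ outside the earlier pieces.

**Lemma A.3 (Limited cancellation).** *Suppose $d\ge\ln^2n$. Outside an event of probability $0.001$, the following holds for every ranking and every $1\le J\le K$. If $v_1,\dots,v_J$ are simple and their pieces cover at most $Jd/\Lambda$ samples, then some $j$ satisfies*

$$\Delta_j\le C\big(\|\mathbf Zv_j\|/\sqrt d+n^{-10}\big).$$

*For $J=K$, the condition on the pieces is automatic.*

*Proof.* Condition on $a$ and round all coefficients to multiples of $n^{-12}$. This changes $\Delta_j$ and $\|\mathbf Zv_j\|$ by at most $n^{-10}$.

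We count the rounded sequences over all rankings. There are $\exp(O(Jd))$ choices for the union $U$ of the pieces. The cuts split the ranking into at most $2kJ+1$ consecutive parts. The pieces are determined by the part containing each element of $U$ and by the first and last part of each piece. Including the coefficients, this gives at most

$$(2kJ+1)^{|U|+2kJ}(3n^{13})^{2kJ}=\exp(O(Jd))$$

further choices. Apply (2) with a small constant $\varepsilon$ and take a union bound over the sequences and over $J$. ∎

Fix constants $\zeta>0$ and $a_{\max}\ge3$. A *block* of length $L$ has $L$ slots. Each slot holds either one sample or a pair of samples from which one will be chosen. We require that:

- all samples are distinct, have margin at most $a_{\max}$, and are assigned using only $a$;
- at least $\zeta L$ pairs have both margins in $[\frac12,1]$;
- at least $\zeta L$ pairs have both margins in $[2,3]$.

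After the choices are made, let $Y=\sum(\mathbf z_i,a_i\mathbf z_i)$ be the sum over the $L$ selected samples.

**Lemma A.4 (Balancing).** *Let $R\ge C$ be an integer, let $0<\tau\le1$, and suppose $L\ge CdR\ln(R/\tau)$. The choices can be made so that, conditionally on $a$,*

$$\mathbb E\|Y\|^2\le CLdR\,(\tau^2+e^{-cR}),\qquad \Pr\big[\|Y\|^2>CLdR\tau^2\big]\le Cde^{-cR}.$$

*Here the constants depend on $\zeta$ and $a_{\max}$.*

*Proof.* Form $R$ disjoint batches of $\ell=2\lfloor\zeta L/R\rfloor$ pairs, half of each type, and fix all other choices. One coordinate of the $\mathbf z_i$ contributes two coordinates of $Y$. After division by $\sqrt\ell$, these have the form

$$g_0+\sum_{\nu=1}^RX_\nu(\sigma_\nu),\qquad X_\nu(\sigma)=\ell^{-1/2}\sum_{j=1}^{\ell}\sigma(j)\,g_{\nu j},\qquad\sigma\in\{\pm1\}^\ell .$$

The vector $g_0\in\mathbb R^2$ collects the fixed samples and the pair midpoints. It is centered Gaussian with covariance at most $CR\,\mathbf I$. The half-differences $g_{\nu j}$ are independent centered Gaussians with bounded covariances $\Gamma_{\nu j}$. Since the two margin ranges are separated, $c\mathbf I\preceq\ell^{-1}\sum_j\Gamma_{\nu j}\preceq C\mathbf I$. We do not need $g_0$ to be independent of the $g_{\nu j}$.

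Expose the $d-1$ coordinates one at a time, maintaining a set $\mathcal S_\nu$ of surviving sign vectors for each batch. Each step will retain at least a fraction $\omega=c\tau^2/R$ of each set. By the assumption on $L$, every $\mathcal S_\nu$ then has density at least $e^{-\varepsilon\ell}$ throughout, where $\varepsilon$ is as small a constant as we wish.

Consider one step, conditionally on the past. Call $x\in\mathbb R^2$ *popular* for $\nu$ if $|X_\nu(\sigma)-x|\le\tau$ for at least an $\omega$ fraction of $\mathcal S_\nu$.

*Every batch has a popular point.* Let $V_\nu$ be the average of $|X_\nu|^2$ over $\mathcal S_\nu$. Jensen's inequality gives $\mathbb Ee^{cV_\nu}\le2$. Hence $\sum_\nu V_\nu\le C_1R$ except with probability $e^{-R}$. Half of $\mathcal S_\nu$ maps into the disc of radius $\sqrt{2V_\nu}$. On the preceding event, this disc has a $\tau$-net of size at most $CR/\tau^2$, so it contains a popular point.

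*Most batches have many popular points.* Put $B=8(1+\sqrt{2C_1})$. Fix $|x|\le B$, and let $f$ be the fraction of $\mathcal S_\nu$ with $|X_\nu-x|\le\tau$. Then $\mathbb Ef\ge c\tau^2$.

For independent uniform $\sigma,\sigma'\in\mathcal S_\nu$, the cross-covariance of $X_\nu(\sigma)$ and $X_\nu(\sigma')$ is $\ell^{-1}\sum_j\sigma(j)\sigma'(j)\Gamma_{\nu j}$. By Hoeffding's inequality and the density bound, its norm exceeds $\varepsilon'$ with probability at most $8\exp(\varepsilon\ell-c\varepsilon'^2\ell)$. Otherwise, for a small constant $\varepsilon'$, the joint density is at most $1.001$ times the product of the marginals wherever both arguments have norm at most $B+1$. Choosing $\varepsilon$ after $\varepsilon'$, we obtain

$$\mathbb Ef^2\le1.001(\mathbb Ef)^2+8e^{-c\ell}\le1.002(\mathbb Ef)^2 .$$

By Chebyshev's inequality, $x$ is popular with probability at least $0.99$. Call a batch *good* if its popular points cover 90% of the disc of radius $B$. By Markov's inequality, each batch is good with probability at least $0.9$, independently of the others.

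*The popular points can cancel $g_0$.* Let $P,P'$ be the popular points in this disc for two good batches, and let $|y|\le B/2$. The sets $P$ and $y-P'$ have total area at least $1.8\pi B^2$ and lie in one disc of radius $1.25B$. They intersect, so $y\in P+P'$.

Except with probability $Ce^{-cR}$, there are at least $R/4$ disjoint pairs of good batches, $|g_0|\le R$, and $\sum V_\nu\le C_1R$. Assign each remaining batch a popular point of norm at most $\sqrt{2V_\nu}$. Together with $g_0$, these points sum to a vector of norm at most $R(1+\sqrt{2C_1})=BR/8$, which the good pairs can cancel.

We thus have popular points $x_\nu$ with $g_0+\sum x_\nu=0$. Retain the signs with $|X_\nu-x_\nu|\le\tau$. Every surviving choice now satisfies $|g_0+\sum X_\nu|\le R\tau$.

If the step fails, retain instead the signs with $|X_\nu|\le\sqrt{2V_\nu}$. The norm is then at most $|g_0|+\sum\sqrt{2V_\nu}$, whose fourth moment is $O(R^4)$. By Cauchy–Schwarz, failure contributes at most $CR^2e^{-cR}$ to the second moment. Summing over coordinates and multiplying by $\ell$ proves both claims. ∎

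By Lemma A.1, for large $a_{\max}$ and small $\zeta$, there are enough samples to form disjoint long blocks of total length up to $(1+\rho_1)n/2$. Unselected samples always go to the end of the ranking. A whole block contained in $S$ contributes at most $C\|Y\|$ to $\|\mathbf Zu_S\|$.

If all blocks have length at least $Cd\Lambda^2$, take $R=\lceil C\Lambda\rceil$ and $\tau=\alpha^{-10}$. Markov's inequality gives, with probability at least $0.999$,

$$\sum_{\text{blocks}}\|Y\|\le n\alpha^{-9}.\tag{3}$$

### A.2 Proof of Theorem 1: lower bound

Fix any ranking and any family of at least $0.01|\mathcal M|$ windows with distinct sizes in $\mathcal M$. Taking the maximum over this family, put

$$\gamma=\max_W\|\mathbf Zu_W\|/\sqrt d+n^{-10},\qquad\delta=C_0\gamma,$$

where $C_0$ is a large constant. We will show that

$$\delta^2\ge c\,nK^{-9/2}\Lambda^{-9}.\tag{4}$$

This makes the term $n^{-10}$ negligible. By Lemma A.2, some window in the family then has error at least $c\alpha^{-11/4}\Lambda^{-27/4}$, which proves both lower-bound assertions.

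**Step 1: finding a scale.** Call an interval $I$ of positions *quiet* for $W$ if $\sum_I(a_i-t_W)^2\le\delta^2$. Let $D(W)\ge0$ be the largest length of a quiet interval adjacent to a cut of $W$, on either side of that cut.

If some $D(W)\ge d/\Lambda$, then (1) gives $\delta^2\ge cnK^{-3}$, and (4) follows. So assume that all $D(W)<d/\Lambda$.

Let $1\le D\le2d/\Lambda$ be an integer. The windows with $D(W)<D$ cannot have $K$ right cuts that are pairwise at least $D$ apart. To see this, order $K$ such windows by right cut. The last $D$ positions of each window lie outside its predecessors and are not quiet. Hence every $\Delta_j>\delta$, contradicting Lemma A.3. The same holds for left cuts.

The cuts on each side therefore lie within $D$ of fewer than $K$ locations. It follows that these windows have at most $4K^2D$ distinct sizes.

Thus at least half of our windows have $D(W)\ge cn/K^2\ge c\ln^2n$. Only $O(\Lambda)$ dyadic scales remain. After reversing the ranking if necessary, we obtain a power of two $D\in[cn/K^2,d/\Lambda]$ and a subfamily $\mathcal W$ such that:

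- $|\mathcal W|\ge cn/\Lambda$;
- every $W\in\mathcal W$ has $D\le D(W)<2D$, attained at its left cut.

Set

$$r=\delta/\sqrt D,\qquad M=rn/D,\qquad\text{so that}\qquad\delta^2=nM^2(D/n)^3.\tag{5}$$

By (1), $M\ge c$. We may assume $r\le1$, since otherwise $\delta^2\ge D$ gives (4).

**Step 2: grouping windows into tubes.** Partition the positions into consecutive *cells* of length $D/2$. For each $W\in\mathcal W$, choose a full cell $Q$ inside its longest quiet interval at the left cut. By Step 1, applied with $2D$, only $O(K)$ cells are chosen.

Let $\mu_Q$ be the mean margin in $Q$. Then $|\mu_Q-t_W|\le\sqrt2\,r$, and half the margins in $Q$ lie within $2r$ of $\mu_Q$. Since the cells are disjoint, Lemma A.1(c) shows that any interval of length $r$ contains $\mu_Q$ for at most $CM$ chosen cells.

Define $\psi_Q(s)=\sum_{i\le s}\big((a_i-\mu_Q)^2+r^2\big)$. This function increases by at most $12\delta^2$ across the quiet interval. Group the windows $(s,p]\in\mathcal W$ according to the pair $\big(Q,\lfloor\psi_Q(s)/\gamma^2\rfloor\big)$. Call each group $T$ a *tube*, with *slope* $\mu_T=\mu_Q$. Each cell gives $O(C_0^2)$ tubes. Therefore

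$$\text{there are }O(K)\text{ tubes, and }O(M)\text{ have slopes in any interval of length }r.\tag{6}$$

Let $s_T$ be the left cut of one window in $T$. For any $W=(s,p]\in T$, the interval $I$ between $s$ and $s_T$ satisfies $|I|\le D$ and $\sum_I(a_i-t_W)^2\le4\gamma^2$. Since $D\le d/\Lambda$, Lemma A.1(a) yields

$$\big\|\mathbf Z\big((a-t_W)\mathbf 1_{(s_T,p]}\big)\big\|\le C\gamma\sqrt d,\tag{7}$$

where $C$ does not depend on $C_0$.

**Step 3: locating the right cuts.** In each tube, retain a maximal set of windows whose right cuts are pairwise at least $2D$ apart. Each retained window accounts for $O(D)$ sizes, so at least $cn/(D\Lambda)$ windows remain in total. Split those in each tube into disjoint consecutive triples, discarding at most two windows per tube.

Consider a triple with right cuts $p_0<p_1<p_2$ and corresponding values $t_0,t_1,t_2$. Choose $(\lambda_0,\lambda_1,\lambda_2)\ne0$ with $\sum\lambda_j=\sum\lambda_jt_j=0$, normalized so that $\max(|\lambda_0|,|\lambda_2|)=1$. Then

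$$v=\sum_{j=0}^2\lambda_j(a-t_j)\mathbf 1_{(s_T,p_j]}=-\lambda_0(a-t_0)\mathbf 1_{(p_0,p_1]}+\lambda_2(a-t_2)\mathbf 1_{(p_1,p_2]}$$

is simple. Its two pieces cover $I=(p_0,p_2]$, and (7) gives $\|\mathbf Zv\|\le C\gamma\sqrt d$.

Suppose $|\lambda_2|=1$. Since $D(W)<2D$ throughout $\mathcal W$, the vector $v$ has norm greater than $\delta$ on the last $2D$ positions of $I$. In this case call $p_2$ the *tip* of the triple. Otherwise $|\lambda_0|=1$, the same statement holds on the first $2D$ positions, and we call $p_0$ the tip.

For large $C_0$, Lemma A.3 with $J=1$ forces $|I|>d/\Lambda$. By (1) and Lemma A.1(a), the mean margin on $I$ then lies in $[c/K,C\sqrt\Lambda]$.

Classify the triples by which end is the tip and by the dyadic range $[h,2h)$ of this mean margin. Keep a largest class, and let $N$ be its size. Then

$$n/D\le C\Lambda(K+\Lambda N).\tag{8}$$

If $N=0$, then (5) and (8) already give (4). Otherwise, let $U$ be the union of the $N$ intervals $I$. It has a subcover with overlap at most two, so $\sum_Ua_i\le4h|U|$. By (1), $|U|\le Chn$.

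There cannot be $J=\lceil|U|\Lambda/d\rceil$ tips that are pairwise at least $2D$ apart. Indeed, order the corresponding vectors by increasing tip if the tips are right ends, and by decreasing tip otherwise. Every $\Delta_j$ then exceeds $\delta$, contradicting Lemma A.3. Since $|U|>d/\Lambda$, we conclude that

$$\text{at most }ChK\text{ cells contain a tip.}\tag{9}$$

**Step 4: counting incidences.** Say that a tube *meets* a cell if it has a tip there. Tips of one tube lie in distinct cells, so there are exactly $N$ such incidences. Put

$$F(x)=\sum_{i\le x}a_i,\qquad G(x)=\sum_{i\le x}a_i^2,\qquad\Phi_T=G-\mu_TF .$$

Between any two tips of one tube lies a whole interval $I$. Their $F$-values therefore differ by at least $hd/\Lambda\ge hn/K$. Also, each tube has at most $K$ tips, because its intervals $I$ are disjoint.

For $W=(s,p]\in T$, the definition of $t_W$ gives

$$|\Phi_T(p)-\Phi_T(s)|=|t_W-\mu_T|\,(F(p)-F(s))\le Crn .$$

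Moving either argument by at most $D$ changes $\Phi_T$ by at most $CD\Lambda\le C\Lambda rn$, by Lemma A.1(a). Hence every position $x$ in a cell met by $T$ satisfies

$$|G(x)-\mu_TF(x)-\Phi_T(s_T)|\le C\Lambda rn .$$

Subtract these inequalities for two tubes $T,T'$. On the cells that both meet, $F$ takes values in an interval of length at most $C\Lambda rn/|\mu_T-\mu_{T'}|$. The number of such cells is therefore at most

$$\min\Big\{K,\ 1+\frac{C\Lambda rK}{h\,|\mu_T-\mu_{T'}|}\Big\}.$$

Fix $T$ and list all tubes in order of their slope distance from $T$. By (6), the $j$-th has distance at least $cjr/M$ once $j\ge CM$. For smaller $j$, use the bound $K$ and the inequality $h\le C\sqrt\Lambda$. In either case, the $j$-th tube shares at most $1+C\Lambda KM/(hj)$ cells with $T$. Summing over $j$ and $T$ gives

$$\sum_{\text{cells }P}\big(\#\{T:T\text{ meets }P\}\big)^2\le C\Lambda^2K^2M/h .$$

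By Cauchy–Schwarz and (9), $N^2\le C\Lambda^2K^3M$. Thus (8) gives $n/D\le C\Lambda^3K^{3/2}M^{1/2}$. Substituting into (5),

$$\delta^2\ge c\,nM^{1/2}K^{-9/2}\Lambda^{-9}.$$

Since $M\ge c$, this proves (4). ∎

### A.3 Proof of Theorem 1: upper bound

Let $\eta=\min(\rho_0,1-\rho_1)/10$, and set

$$q=\lfloor c_1\sqrt\alpha/\Lambda\rfloor,\qquad D=\lfloor\eta n/q^3\rfloor,\qquad L=qD .$$

The constant $c_1$ is chosen after the other construction constants, small enough that (3) applies to blocks of length at least $L$. For large $\alpha$, we have $cn^{1/4}\le D\le d/\Lambda$.

We build the ranking outward from an origin. The right arm has $\lfloor\rho_1n/L\rfloor$ blocks of length $L$. The left arm has $q^2$ blocks of length $L+D$. Together they occupy at most $(1+\rho_1)n/2$ positions.

**Step 1: a supply of samples.** Put $\mu=\sqrt{\pi/2}$ and $\varphi(x)=x(x-\mu)$, so that $\mathbb E\varphi(a_i)=0$. For suitable constants $c_*>0$ and $a_{\max}$, the following holds with probability at least $0.999$.

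> Suppose at most $(1+\rho_1)n/2$ samples have been placed, and their $\varphi$-sum is at most $c_*n$ in absolute value. Then, among the unplaced samples with margin at most $a_{\max}$, at least $c_*n$ have $\varphi\ge c_*$ and at least $c_*n$ have $\varphi\le-c_*$.

To prove this, note that the unplaced set $V$ has at least $(1-\rho_1)n/2$ elements. Lemma A.1(c) gives $\sum_V|\varphi(a_i)|\ge c_2n$. By the law of large numbers for the full sample, $|\sum_V\varphi(a_i)|\le c_2n/2$ when $c_*$ is small. The positive and negative parts therefore each sum to at least $c_2n/4$.

Samples with $a_i>a_{\max}$ or $|\varphi(a_i)|<c_*$ contribute at most $c_2n/8$ in absolute value, if $a_{\max}$ is large and $c_*$ is small. All other terms are bounded. The claim follows after decreasing $c_*$.

**Step 2: following two parabolas.** Put $a_{\min}=\min(\frac12,c_*/a_{\max})$. Every sample that we place will have margin in $[a_{\min},a_{\max}]$. For a large constant $A$, define

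$$b=\frac{4a_{\max}}{\eta\,a_{\min}},\qquad\kappa_+=\frac Aq,\qquad\kappa_-=(b^2+2b)\kappa_+ .$$

Let $F_j^\pm$ and $H_j^\pm$ be the sums of $a_i$ and $\varphi(a_i)$ over the first $j$ blocks of the right $(+)$ or left $(-)$ arm. Set $\theta_j=2b\kappa_+F_j^-/n$. We arrange two properties:

- **(P1)** At every block boundary, $H_j^\pm=\kappa_\pm(F_j^\pm)^2/n+O(1)$.
- **(P2)** The first $D$ samples of left block $j+1$ have margins $\mu+\theta_j+O(q^{-3})$. We call them its *filler*.

Reserve the $O(\zeta n)$ samples needed for pairs, always pairing neighbors in the sorted order of the margins. For now, let the smaller member represent each pair. Changing any number of these choices later changes sums of $a_i$ and $a_i^2$ by only $O(1)$.

The filler of left block $j+1$ is taken from the half-open margin interval that starts at $\mu+\theta_j$ and has length

$$2b\kappa_+a_{\min}L/n=2Ab\,a_{\min}D/n=O(q^{-3}).$$

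These intervals are disjoint, because $F^-_{j+1}-F^-_j\ge a_{\min}L$. For large $A$, each contains at least $D$ samples by Lemma A.1(c). They all lie in $[\mu,\mu+C/q]$, and we reserve the $O(n/q)$ samples in this range in advance. This gives (P2).

Fill each block from its inner end. First place its filler, if it is a left block, and then its $2\lceil\zeta\cdot\text{length}\rceil$ pairs. At each remaining slot, compute the current deviation $H-\kappa_\pm F^2/n$ of that arm. Place an unreserved sample from Step 1 whose value of $\varphi$ has the opposite sign.

The target $\kappa_\pm F^2/n$ moves by $O(1/q)\le c_*/2$ per slot. The filler and pairs increase the absolute deviation by $O(D+\zeta L)$. Each later slot reduces it by at least $c_*/2$ until it is $O(1)$, after which it stays bounded. For small $\zeta$ and large $q$, this happens before the block ends. This proves (P1).

Throughout, the placed samples have $\varphi$-sum $O(n/q+L)$, and fewer than $c_*n/2$ samples are reserved. Hence Step 1 always supplies the next sample.

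The layout depends only on $a$. We now choose the members of the pairs so that (3) holds.

**Step 3: choosing the window.** Given $m\in\mathcal M$, let $x=m\bmod D$. For each $j\in[0,q^2)$ with $j\equiv\lfloor m/D\rfloor\pmod q$, we can write

$$m=j(L+D)+x+j'L$$

with an integer $0\le j'\le\rho_1n/L$. The corresponding window consists of $j$ left blocks, $x$ filler samples, and $j'$ right blocks.

Consider $F^+_{j'}-bF^-_j$ as $j$ increases in steps of $q$. It starts above $-Cn/q$ and changes by $O(qL)=O(n/q)$ per step. At the last step it is nonpositive, since then $F_j^-\ge a_{\min}\eta n/4$. Thus some $j$ satisfies $|F^+_{j'}-bF^-_j|\le Cn/q$. Let $W$ be this window.

By (P1), (P2), and the definition of $\kappa_-$,

$$\begin{aligned}\sum_{i\in W}a_i(a_i-\mu-\theta_j)&=H^+_{j'}+H^-_j-\theta_j(F^+_{j'}+F^-_j)+O(1+Dq^{-3})\\&=\frac{\kappa_+}{n}\big(F^+_{j'}-bF^-_j\big)^2+O(1+Dq^{-3})=O(nq^{-3}).\end{aligned}$$

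Dividing by $\sum_Wa_i\ge cn$ gives $t_W=\mu+\theta_j+O(q^{-3})$. Each of the $x<D$ extra filler samples therefore has $|a_i-t_W|\le Cq^{-3}$.

Apply (3) to the whole blocks and Lemma A.1(a) to these extra samples. We obtain

$$\|\mathbf Zu_W\|\le Cn\alpha^{-9}+C\sqrt{dD}\,q^{-3}\le Cn\,\alpha^{-11/4}\Lambda^{9/2}.$$

Lemma A.2 completes the proof. ∎

### A.4 Proof of Theorem 2

**Lower bound.** With probability $1-O(1/n)$, all margins differ by at least $2n^{-3}$.

A family with one window per budget has at least $\sqrt{|\mathcal M|}$ distinct left cuts or distinct right cuts. By symmetry, we may choose $J=\lceil c\sqrt n\rceil$ of its windows with increasing right cuts at least two apart. The last two positions of each window lie outside its predecessors. Hence its vector $u_W$ is at distance at least $n^{-3}$ from their span.

Over all rankings there are at most $n!\,n^{2J}\le\exp(3n\ln n)$ such sequences. Condition on $a$ and apply (2) with $\varepsilon=\exp(-C\sqrt n\ln n/d)$. With high probability, every such sequence contains a window with $\|\mathbf Zu_W\|\ge\varepsilon n^{-3}$. Lemma A.2 gives the claim, since $d\le\sqrt n$ allows powers of $n$ to be absorbed in the exponent.

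**Upper bound.** Let $L=\lfloor\sqrt{\eta n}\rfloor$, with $\eta$ as in Appendix A.3. Use $L$ left blocks of length $L+1$ and $\lfloor\rho_1n/L\rfloor$ right blocks of length $L$. Every budget can be written as $m=j(L+1)+j'L$ with $j=m\bmod L$. It is therefore served by whole blocks.

Apply Lemma A.4 with $R=\lceil C\ln n\rceil$ and $\tau=\exp(-c\sqrt n/(d\ln n))$. Its hypothesis holds for small $c$. With high probability, every block has $\|Y\|\le C\sqrt{LdR}\,\tau\le CL\tau$. Each selected window then has error at most $C\tau$, and decreasing $c$ absorbs the factor $C$. ∎

### A.5 Proof of Theorem 3

Fix a ranking and, for each $m\in\mathcal M$, a union $S_m$ of at most $k$ windows with $|S_m|=m$. Merge adjacent or overlapping windows. Let $D=\lfloor cn/K^{2k}\rfloor$, which is at least a constant multiple of $\ln^2n$.

We choose $K$ of these sets greedily. At each stage, call $0$, $n$, and the cuts of the sets already chosen *anchors*. There are $O(K)$ anchors.

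Divide the cuts of $S_m$ into clusters by splitting at gaps larger than $D$. The size $m$ is an alternating sum of these cuts. If every cluster with an odd number of cuts lies within $D$ of an anchor, then $m$ is within $O(D)$ of a signed sum of at most $2k$ anchors. This accounts for at most $CK^{2k}D<|\mathcal M|$ budgets.

Hence some $S_m$ has an odd cluster farther than $D$ from every anchor. Choose this set next. The $D$ positions on one side of the cluster belong to $S_m$, and the $D$ positions on the other side do not. Across both stretches, every vector in the span defining $\Delta_j$ equals a single affine function $\lambda+\lambda'a$. One of $|\lambda'|$ and $|1-\lambda'|$ is at least $1/2$, so (1) gives $\Delta_j\ge cD^{3/2}/n$.

By Lemma A.3, some chosen set satisfies

$$\|\mathbf Zu_{S_m}\|\ge c\sqrt d\,D^{3/2}/n\ge c\sqrt{dn}\,K^{-3k}.$$

Now apply Lemma A.2. ∎

### A.6 Proof of Proposition 1

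**Part 1.** The ranking is independent of $\mathbf Z$. Thus $\|\mathbf Zu_W\|^2/\|u_W\|^2$ is chi-square with $d-1$ degrees of freedom, and $\|u_W\|^2\asymp n$ by (1) and Lemma A.1(a). Take a union bound over at most $n^2$ windows and apply Lemma A.2.

**Part 2.** For the upper bound, concatenate $\lceil\rho_1n/L\rceil$ blocks of length $L=\lceil Cd\Lambda^2\rceil$. Whole blocks are controlled by (3). A partial block contributes at most $CL\sqrt\Lambda$ to $\|\mathbf Zu_S\|$, by Lemma A.1(a).

For the lower bound, fix a ranking and define $\gamma$ and $\delta=C_0\gamma$ as in Appendix A.2, using its prefixes. For a small constant $\varepsilon$, choose budgets $m_0<\dots<m_N$ with spacing $\lfloor\varepsilon n/K\rfloor$ that span at least half of $\mathcal M$. Put $I_j=(m_{j-1},m_j]$ and $t_j=t_{(0,m_j]}$.

By Lemma A.3, fewer than $K$ indices satisfy $\|(a-t_j)\mathbf 1_{I_j}\|>\delta$. These exceptional intervals contain at most $\varepsilon n$ samples. Moreover,

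$$(t_j-t_{j-1})\sum_{i\le m_{j-1}}a_i=\sum_{i\in I_j}a_i(a_i-t_j).$$

Suppose $N\delta^2\le\varepsilon^2n$. Use Lemma A.1(a) on the exceptional intervals and Cauchy–Schwarz on the others. This gives $\sum_j|t_j-t_{j-1}|\le C\varepsilon\ln(3/\varepsilon)$. The union $V$ of the other intervals therefore satisfies

$$\|(a-t_0)\mathbf 1_V\|\le C\varepsilon\ln(3/\varepsilon)\sqrt n .$$

Since $|V|\ge cn$, this contradicts (1) for small $\varepsilon$. Thus $\delta^2\ge cn/K$, and Lemma A.2 gives $\mathcal E_{\rm top}\ge c\alpha^{-1}\Lambda^{-1/2}$.

**Part 3.** Apply Lemma A.4 to one block of length $m$, with $R=\lfloor c\sqrt\alpha\rfloor$ and $\tau=e^{-R}$. Markov's inequality and Lemma A.2 give the claim. ∎
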